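# Exponential Lower Bounds for Testing and Properly Learning Nondeterministic Finite Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many test cases are needed to distinguish a regular set from all much smaller nondeterministic finite automata (NFAs). For every large $s$ we construct a set of binary words that needs more than $2^s$ states, but that cannot be distinguished from all $s$-state NFAs with fewer than $2^{\Omega(s)}$ test cases. It follows, with no complexity assumption, that learning $s$-state NFAs from membership and equivalence queries takes time $2^{\Omega(s)}$ when the hypotheses are NFAs or context-free grammars. This holds even for randomized learners that receive shortest counterexamples of length polynomial in $s$. For such hypotheses, learning the deterministic subset automaton with Angluin's algorithm is therefore optimal up to the constant in the exponent.

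## Introduction

Cherniavsky and Statman [7] treat a test as finite data that separates one program from its rivals. In their notion of testing in the limit, programs are ordered, usually by size, and the rivals of a program are its predecessors. They single out finite state models, and they ask how the cost of testing depends on size and how testing compares with inference.

For deterministic automata both tasks are feasible. Over a fixed alphabet, an $s$-state automaton can be tested against those of no greater size with $O(s^2)$ words [8], [18]. It can also be inferred in polynomial time from membership and equivalence queries [1]. These methods apply to an $s$-state NFA through the subset construction, at a cost of $2^{O(s)}$. We show that an exponential cost cannot be avoided. The following results hold over the binary alphabet for all large $s$.

1. Some regular sets of NFA size $\Theta(s)$ need $2^{\Omega(s)}$ test cases against NFAs of at most half their size (Theorem 10).
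2. Among sets that need more than $2^s$ states, the worst case number of test cases against $s$-state NFAs is $2^{\Theta(s)}$. This remains true for sets that need more than $2^{2^{cs}}$ states, for a small constant $c>0$ (Theorem 9).
3. A learner for $s$-state NFAs whose hypotheses are NFAs or context-free grammars needs time $2^{\Omega(s)}$, even after discounting any polynomial in the length of the counterexamples (Corollary 12).

Theorems 3 and 4 give a related tradeoff for sets of words of one length $n$. If $s\ge n^3$ and $2\le k\le n/(26\log s)$, then testing a set that needs more than $s^k$ states against $s$-state NFAs takes $2^{\Theta(n/k)}$ words in the worst case, up to a factor $O(s^2)$.

Angluin [2] proved that NFAs cannot be properly learned in polynomial time from equivalence queries alone. With membership queries added, Angluin and Kharitonov [3] proved hardness under cryptographic assumptions. Their result allows more general hypotheses than ours. The NFA learner of [5] is polynomial in the size of the deterministic automaton. We know of no earlier unconditional superpolynomial lower bound for NFAs with both kinds of query.

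The connection between tests, also called certificates, and query learning is due to Hegedüs [11] and to Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [13]. It has been studied for DNF formulas in [12] and [14]. Recent lower bounds for circuits [4] use rivals slightly larger than the program under test, whereas our rivals are smaller.

Our construction combines three classical tools: fingerprinting [9], crossing sequences [15], and small automata for invalid computations [17].

## Preliminaries

All languages are over $\{0,1\}$ unless stated otherwise, and logarithms are to base 2. An NFA may have several initial states, and its size is its number of states. Sizes add under union and multiply under intersection. We write $\|L\|$ for the least size of an NFA accepting $L$. The size of a context-free grammar is the total length of its rules.

The subset construction gives the following familiar bound.

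**Theorem 1.** If $L$ is regular and $\|L\|>2^s$, there is a set of at most $2^s(2^s+1)$ words on which every NFA with at most $s$ states makes an error.

**Proof:** The minimal deterministic automaton for $L$ has more than $2^s$ states. Choose $2^s+1$ words leading to different states. For each pair $u,v$ of them, choose $z$ so that exactly one of $uz,vz$ is in $L$, and put both words in the set. In an NFA with at most $s$ states, some pair $u,v$ reaches the same set of states. That NFA errs on $uz$ or on $vz$. ∎

To prove a matching lower bound we need small automata that are almost never wrong about a set that no small automaton accepts. An automaton cannot compare two long words $x$ and $y$, but it can compare one bit of their fingerprints. If the input repeats the pair $xy$ many times, it can compare a new bit in each repetition, and its chance of error falls exponentially. Inputs whose repetitions are not identical are simply declared to be in the language, since nondeterminism is good at finding a discrepancy.

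## Definitions

As in [7], we identify a set with the graph of its characteristic function, so test cases may be positive or negative.

**Definition 1:** Let $\|L\|>s$. An *$s$-test* for $L$ is a set $T$ of words such that every NFA with at most $s$ states disagrees with $L$ on some word of $T$. The least cardinality of an $s$-test is $\tau(L,s)$.

Thus $\tau(L,s)$ is the length of the shortest testing game of [7] when Player 2 is confined to $s$-state automata. Only the number of words is counted, and they may be of any length.

**Definition 2:** An *$(s,\varepsilon)$-imitation* of $L$ is a probability distribution on NFAs with at most $s$ states such that, for every word, the probability of disagreeing with $L$ on that word is at most $\varepsilon$.

**Lemma 2.** If $\|L\|>s$ and $L$ has an $(s,\varepsilon)$-imitation, then $\tau(L,s)\ge 1/\varepsilon$.

**Proof:** A random automaton errs somewhere on $T$ with probability at most $\varepsilon|T|$. For an $s$-test this probability is 1. ∎

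## Testing Words of a Fixed Length

In this section $n$ is large, $s\ge n^3$, and $k\ge 2$ is an integer. We begin with an upper bound. Its proof adapts the minimax and majority arguments of [16], [6] and [12].

**Theorem 3.** If $L\subseteq\{0,1\}^n$ and $\|L\|>s^k$, then $\tau(L,s)\le 14s^2\,2^{3n/k}$.

**Proof:** Put $h=\lfloor k/2\rfloor\ge k/3$, $t=\lceil 13s^22^{n/h}\rceil$ and $\varepsilon=3s^2/t$. Suppose that $\tau(L,s)>t$.

There are $2^{2s^2+2s}<e^{3s^2}$ NFAs on $s$ given states. For every distribution on $\{0,1\}^n$, one of them has error at most $\varepsilon$. Otherwise $t$ independent samples would fail to be an $s$-test with probability less than $e^{3s^2-\varepsilon t}=1$. By the minimax theorem, some distribution on these NFAs has error at most $\varepsilon$ on each word of length $n$.

Draw $2h-1$ automata from it independently. Their majority vote errs on a given word of length $n$ with probability at most $(4\varepsilon)^h<2^{-n}$, so for some draw it is correct on all such words. The majority is a union of at most $4^h$ intersections of $h$ automata. Restricting it to length $n$ gives
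$$\|L\|\le(n+1)(4s)^h\le s^{2h}\le s^k,$$
a contradiction. ∎

**Theorem 4.** If $k\log s\le n/26$, there is $L\subseteq\{0,1\}^n$ with $\|L\|>s^k$ and $\tau(L,s)\ge 2^{n/(312k)}$.

**Proof:** Put $m=\lfloor 12k\log s\rfloor+1$ and $r=\lfloor n/(2m)\rfloor$. Then $r\ge1$ and $r\ge n/(52k\log s)$.

Regard a vector of $\mathbb F_2^{mr}$ as $r$ blocks of $m$ bits, and call it light if at most $r/2$ blocks are nonzero. There are at most $2^r2^{mr/2}\le 2^{3mr/4}$ light vectors. Let $V$ be a maximal subspace containing no nonzero light vector. By maximality, every vector is a member of $V$ plus a light vector. Hence $|V|\ge 2^{mr/4}$.

Write a word of length $n$ as $x_1y_1\cdots x_ry_r$ followed by padding, where each block has $m$ bits. Let $d=(x_1+y_1,\dots,x_r+y_r)$. Put the word in $L$ if $d\notin V$ or $d=0$.

Suppose that an NFA with $H$ states accepts $L$. For each $v\in V$, fix an accepting run on $v_1v_1\cdots v_rv_r0\cdots0$ and record its states at the $2r+1$ block boundaries. If distinct $v,v'$ had the same record, the NFA would accept $v_1v'_1\cdots v_rv'_r0\cdots0$, which is not in $L$. Therefore $H^{2r+1}\ge 2^{mr/4}$, and $H\ge 2^{m/12}>s^k$.

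We now imitate $L$. The condition $d\notin V$ says that one of at most $n/2$ parity checks fails. This can be recognized with $n(n+1)$ states. Put $b=\lfloor(\log s)/2\rfloor$ and choose independent uniform linear maps $R_1,\dots,R_r$ from $\mathbb F_2^m$ to $\mathbb F_2^b$. An automaton that stores its position and a $b$-bit sum can check that $R_i(x_i+y_i)=0$ for all $i$. Both automata accept only words of length $n$, and their union has at most $(n+2^b)(n+1)\le s$ states.

The union can err only when $d$ is a nonzero member of $V$. It then errs with probability at most $2^{-br/2}\le 2^{-n/(312k)}$. Apply Lemma 2. ∎

## Testing Against a Fixed Number of States

The automata just constructed spend states on remembering their position and on storing many random coefficients. To reach $2^{\Omega(s)}$ we remove both expenses. The automaton will hold only a short random key. The input will carry a program telling it how to compute the coefficients from that key.

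Let $r$ be large and let $m\ge 1$ satisfy
$$N=2rm\le 2^{\lfloor r/4\rfloor}.\tag{1}$$
Represent the field with $2^r$ elements by an irreducible polynomial. A key is a field element $a$, with bits $a_0,\dots,a_{r-1}$. All implied constants below are absolute.

**Lemma 5.** There are distinct positive integers $e_0,\dots,e_{N-1}<2^{r/2}$ with the following property. Express any bit of $a^{e_i}$ as a multilinear polynomial over $\mathbb F_2$ in $a_0,\dots,a_{r-1}$. Its monomials can be listed in time $(rN)^{O(1)}$ and space $O(r)$, given $N$, $i$, the index of the bit and the irreducible polynomial.

**Proof:** Let $D\ge1$ be least such that $B=\lfloor r/(2D)\rfloor$ satisfies $B^D\ge N$. By (1) we have $D\le r/4$, so $B\ge2$. Minimality gives $B^D\le rN$. If $i$ has base $B$ digits $i_0,\dots,i_{D-1}$, put
$$e_i=\sum_{d<D}2^{dB+i_d}.$$
These integers are distinct and less than $2^{DB}\le 2^{r/2}$.

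Squaring is linear over $\mathbb F_2$ and multiplication is bilinear. Each bit $f(a)$ of $a^{e_i}$ therefore has degree at most $D$. The number of possible monomials is at most $(er/D)^D\le B^{5D}\le(rN)^5$.

The coefficient of $\prod_{p\in A}a_p$ in $f$ is the sum of the values of $f$ at the $2^{|A|}\le rN$ vectors supported in $A$. Each value is found by repeated squaring, in polynomial time and space $O(r)$. The sets $A$ with $|A|\le D$ and their subsets can be enumerated in the same space, in polynomial time per set. ∎

For a binary vector $v$ of length at most $N$, define its fingerprint to be
$$h_a(v)=\sum_i v_i\,a^{e_i}.$$
If $v\neq0$, this is a nonzero polynomial in $a$ of degree less than $2^{r/2}$. For a uniform key, therefore,
$$\Pr[h_a(v)=0]\le 2^{-r/2}.\tag{2}$$

An input might carry the wrong program. The next lemma, due to Meyer and Stockmeyer [17], lets us detect this.

Fix a deterministic one-tape Turing machine. Write a halting computation on $W$ cells as $\#C_0\#C_1\#\cdots$. Each configuration $C_i$ has $W$ letters, and the letter under the head includes the state. Cut this word off after the first letter containing the halting state, which we assume is not the initial state. Call the result the *trace*.

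**Lemma 6.** Over a fixed alphabet containing these letters, the set of all words other than the trace is accepted by an NFA with $O(W)$ states.

**Proof:** In a computation, the letters at positions $i-1,i,i+1$ determine the letter at position $i+W+1$. By induction on position, a word is the trace exactly when

- it begins with $\#C_0\#$,
- it obeys this local rule wherever all four positions exist, and
- the halting state occurs in its last letter and nowhere else.

Failure of the first condition is recognized with $O(W)$ states, and failure of the third with $O(1)$. For the second, guess the position, remember three letters, and count $O(W)$ steps. ∎

A *template* is a binary word in which $N$ positions have been left free. Its *instance* $w(u)$ is obtained by filling these positions, in order, with the bits of $u=u_0\cdots u_{N-1}$. We divide $u$ into blocks of $m$ bits and write
$$u=x_0y_0\cdots x_{r-1}y_{r-1},\qquad \Delta u=(u_i+u_{i+2m})_{0\le i<N-2m}.$$
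Thus $\Delta u=0$ exactly when $u$ has the form $(xy)^r$.

**Lemma 7.** There is a template of length $(rN)^{O(1)}$, independent of the key, for which the following NFAs exist.

(a) An automaton $F$ with $O(r)$ states accepts exactly the words that are not instances.

(b) For each key $a$, an automaton $P_a$ with $O(r)$ states accepts $w(u)$ if and only if $h_a(\Delta u)\ne0$.

(c) For each key $a$, an automaton $E_a$ with $O(r)$ states accepts $w(u)$ if and only if, for every $\ell<r$, bit $\ell$ of $h_a(x_\ell+y_\ell)$ is zero.

(d) An automaton $G$ with $O(m)$ states accepts $w(u)$ if and only if $\Delta u\ne0$.

**Proof:** We first describe a device over an alphabet of instructions. Its states are tuples $(p,\beta,\varphi,z)$, where $p\in\mathbb Z_{r+1}$ and the other entries are bits. Set $a_r=0$. The instructions act as follows, leaving unmentioned entries unchanged.

| Instruction | Effect |
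|---|---|
| load 0, load 1 | set $\beta$ to the given bit |
| begin | set $\varphi=\beta$ if $p=0$, and $\varphi=0$ otherwise |
| multiply | replace $\varphi$ by $\varphi a_p$ |
| rotate | replace $p$ by $p+1$ |
| add | replace $z$ by $z+\varphi$ modulo 2 |
| check | no change |

For $0\le\ell\le r$, let *run $\ell$* be the run starting from $(-\ell,0,0,0)$.

For $\ell<r$, let $c_{\ell,i}(a)$ be bit $\ell$ of $a^{e_i}+a^{e_{i-2m}}$. Here the first summand is omitted if $i\ge N-2m$, and the second if $i<2m$. Then $\sum_i u_ic_{\ell,i}(a)$ is bit $\ell$ of $h_a(\Delta u)$.

Let $c_{r,i}(a)$ be bit $\lfloor i/(2m)\rfloor$ of $a^{e_{i\bmod m}}$. The sum of $u_ic_{r,i}(a)$ over the positions of $x_\ell y_\ell$ is bit $\ell$ of $h_a(x_\ell+y_\ell)$.

Lemma 5 lists each of these coefficients as a sum of monomials. Consider the instruction sequence produced by the following program.

```
for i = 0, ..., N-1:
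    load u_i
    for l = 0, ..., r:
        for each listed monomial of c_{l,i}, with index set A:
            begin
            for p = 0, ..., r:
                if p is in A: multiply
                rotate
            add
        rotate
    if 2m divides i+1: check
```

Each monomial causes $r+1$ rotations. When a monomial of $c_{\ell,i}$ is begun, the number of rotations so far is therefore congruent to $\ell$ modulo $r+1$, and run $\ell$ is the only run at position 0. That run adds $u_i\prod_{p\in A}a_p$ to its bit $z$, while every other run adds zero. Hence each run $\ell$ accumulates $\sum_i u_ic_{\ell,i}(a)$.

For $P_a$, take the initial states of runs $0,\dots,r-1$ and accept when $z=1$. For $E_a$, take the initial state of run $r$, delete the check transitions from states with $z=1$, and make every state accepting. A surviving run of $E_a$ has $z=0$ after each check, so the checks test exactly the conditions in (c). Each of these automata has $8(r+1)$ states.

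Apart from the loaded bits, the instruction sequence depends only on $r$, $m$ and the irreducible polynomial. These take $O(r)$ bits to write. By Lemma 5, one fixed one-tape Turing machine produces the sequence from this input in space $O(r)$ and time $(rN)^{O(1)}$. Let it issue an instruction by entering a state designated for that instruction, leaving the loaded bit unspecified. Its trace is then the instruction sequence interspersed with letters that the device ignores.

Pad the alphabet of the trace to $2^b$ letters, where $b$ is a constant. Encode each letter by $b$ bits followed by one extra bit. The extra bit is free for a load instruction, where it supplies the bit to be loaded, and is zero otherwise. This is the template. Decoding the blocks multiplies the number of states by a constant, which proves (b) and (c).

A binary word fails to be an instance if its length is not a multiple of $b+1$, if an extra bit that should be zero is not, or if its letters do not spell the trace. Lemma 6 now gives (a). For (d), guess a load, remember its bit, count $2m$ further loads, and accept if the bit then loaded is different. ∎

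The set we shall test is
$$L=\{0,1\}^*\setminus\{\,w((xy)^r):x,y\in\{0,1\}^m,\ x\ne y\,\}.\tag{3}$$

The argument of Theorem 4 shows that $L$ has no small NFA when $m$ is much larger than $r$. We prove the same for grammars. Cutting a parse tree into balanced parts is a standard method (see [10]). Here we need an exchange of parts that acts identically on all $r$ repetitions.

**Lemma 8.** Let $r$ be sufficiently large, let $j\ge1$ be an integer, and suppose that $m=2jr^8$ satisfies (1). Let $n$ be the length of the template. Every NFA or context-free grammar that agrees with $L$ on all words of length $n$ has size greater than $2^j$.

**Proof:** An NFA or grammar of size $S$ yields a grammar in Chomsky normal form with $g=O(S)$ nonterminals and the same nonempty words. It is enough to show that $g\ge2^{jr}$.

*Cutting the trees.* For each $x\in\{0,1\}^m$, fix a parse tree of $w((xx)^r)$. Put $\theta=jr^6$. Working upward, mark a nonterminal node whenever at least $\theta$ free positions lie below it and below no previously marked node. Mark the root as well. At most $N/\theta+1\le5r^3$ nodes are marked.

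Assign each position of the word to its nearest marked ancestor. The positions assigned to one node form a *piece*. Since the tree is binary, a piece contains at most $2\theta$ free positions.

The *type* of the tree is the set of intervals spanned by its marked nodes, each labeled with its nonterminal. The type determines the pieces. If two trees have the same type, we may take each piece from either tree and obtain another parse tree. There are at most
$$K=(2gn^2)^{5r^3}$$
types. Fix a type shared by a set $X$ of at least $2^m/K$ words $x$.

*Pieces do not cross.* Suppose that $p<p'<q<q'$, with $p,q$ in one piece and $p',q'$ in one piece. Let $I$ and $I'$ be the intervals of the corresponding marked nodes. Since $I$ contains $p'$ and $I'$ is the smallest marked interval containing $p'$, we have $I'\subseteq I$. Using $q$ in the same way gives $I\subseteq I'$. So the two pieces are the same.

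*Finding coordinates to exchange.* Each coordinate $i<m$ occurs once in each of the $2r$ blocks of $u$. Call $i$ *bad* if some piece contains both an occurrence of $i$ in an $x$-block and an occurrence of $i$ in a $y$-block.

Fix one $x$-block and one $y$-block. The occurrences of two different coordinates in these blocks alternate. Since pieces do not cross, all coordinates made bad by this pair of blocks are made bad by a single piece. Each uses two of its free positions, so there are at most $\theta$ of them. In all, at most $r^2\theta=m/2$ coordinates are bad.

The *pattern* of a coordinate is the list of the pieces containing its $2r$ occurrences. The patterns of $i$ and $i+1$ differ only if a boundary of a marked interval falls between their occurrences in some block. Each boundary does this for at most one $i$, so there are at most $10r^3+1\le11r^3$ patterns. We can therefore choose a set $Q$ of coordinates, none bad and all with the same pattern, such that
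$$|Q|\ge \frac{m}{22r^3}=\frac{jr^5}{11}.$$

*The exchange.* Suppose that $K<2^{|Q|}$. Then $|X|>2^{m-|Q|}$, so $X$ contains distinct $x,x'$ that agree outside $Q$. Take from the tree of $x'$ every piece containing an occurrence of a coordinate of $Q$ in a $y$-block. Take all other pieces from the tree of $x$.

The coordinates of $Q$ share a pattern and are not bad, so none of their occurrences in $x$-blocks is taken from $x'$. The grammar therefore generates $w((xx')^r)$. This word has length $n$ and is not in $L$, a contradiction.

Hence $K\ge2^{|Q|}$, which gives $\log(2gn^2)\ge jr^2/55$. Since $n\le(jr)^{O(1)}$, it follows that $\log g\ge jr$ for all large $r$, uniformly in $j$. ∎

**Theorem 9.** There are constants $0<c\le1$ and $C$ with the following property. For all sufficiently large $s$ and all integers $1\le j\le2^{cs}$, there are a cofinite set $L$ and a length $n\le(js)^C$ such that:

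(a) every NFA or context-free grammar that agrees with $L$ on all words of length $n$ has size greater than $2^j$;

(b) $L$ has an $(s,2^{-cs})$-imitation whose automata all agree with $L$ on words of length other than $n$.

In particular, for $s\le j\le2^{cs}$, the maximum of $\tau(L,s)$ over regular sets with $\|L\|>2^j$ lies between $2^{cs}$ and $2^s(2^s+1)$.

**Proof:** Let $A_a$ be the union of $F$, $P_a$ and $E_a$. It has at most $C_0r$ states for an absolute constant $C_0$. Put $r=\lfloor s/C_0\rfloor$ and $m=2jr^8$. If $c$ is small enough, then (1) holds and $2^{-r/2}\le2^{-cs}$.

Define $L$ by (3). Lemma 7 bounds $n$, and Lemma 8 gives (a). For (b), fix a word and choose $a$ uniformly. There are four cases.

*Case 1: the word is not an instance.* It belongs to $L$, and $F$ accepts it. This covers all lengths other than $n$.

*Case 2: the word is $w(u)$ with $\Delta u\ne0$.* It belongs to $L$. By (2), $P_a$ accepts it except with probability at most $2^{-r/2}$.

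*Case 3: the word is $w((xx)^r)$.* It belongs to $L$, and $E_a$ accepts it.

*Case 4: the word is $w((xy)^r)$ with $x\ne y$.* It is not in $L$, and both $F$ and $P_a$ reject it. The automaton $E_a$ accepts it only if all $r$ bits of $h_a(x+y)$ vanish. By (2) this has probability at most $2^{-r/2}$.

The final assertion follows from Lemma 2 and Theorem 1. ∎

## Testing in the Limit and Inference

Order the regular sets by NFA size. Each then has finitely many predecessors, so the class of their graphs is testable in the limit in the sense of [7]. However ties are broken, some of the tests must be exponential in the size of the set being tested.

**Theorem 10.** For every sufficiently large $s$ there is a regular set $L'$ with $2s\le\|L'\|\le O(s)$ and $\tau(L',s)\ge2^{cs}$.

**Proof:** Take $r$ as in Theorem 9, take $m=s$, and let $L'$ be the complement of $\{w(u):\Delta u=0\}$. It is accepted by the union of $F$ and $G$, which has $O(s)$ states.

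For $v\in\{0,1\}^{2m}$, cut $w(v^r)$ just after its first $2m$ free positions. The prefix for $v$ followed by the suffix for $v'$ lies outside $L'$ exactly when $v=v'$. A deterministic automaton therefore needs $2^{2m}$ states, and an NFA needs at least $2m$.

By (2), the union of $F$ and $P_a$ for a uniform key is an $(s,2^{-cs})$-imitation of $L'$. Apply Lemma 2. ∎

We now turn to inference, in the model of [1].

**Definition 3:** A *learner* is given $s$ and questions a *teacher* about an unknown NFA with at most $s$ states. A membership query asks whether a given word is accepted. An equivalence query presents a hypothesis, which is an explicitly written NFA or context-free grammar. The teacher either confirms the hypothesis or returns a word on which it is wrong. The learner succeeds when a hypothesis is confirmed.

The next proof is a randomized form of the certificate argument of [11] and [13].

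**Theorem 11.** Let $s$, $j$ and $n$ be as in Theorem 9. Consider any learner, possibly randomized and of unlimited computing power, whose hypotheses have size at most $2^j$. For every $q$ there are a target with at most $s$ states and a teacher returning shortest counterexamples such that, with probability at least $1-q2^{-cs}$, every equivalence query among the first $q$ queries receives a counterexample of length at most $n$.

**Proof:** Let $L$ be the set of Theorem 9. For a hypothesis $H$ of size at most $2^j$, fix a shortest word $z(H)$ on which $H$ and $L$ differ. By part (a), its length is at most $n$.

Draw the target $A$ from the imitation. The teacher answers $H$ with $z(H)$ whenever $A$ agrees with $L$ on that word. This is a shortest counterexample, because both $A$ and $H$ agree with $L$ on all shorter words. In every other case the teacher gives any truthful answer, using a shortest counterexample if there is one.

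Fix the learner's random choices. Consider the imaginary dialogue in which membership queries are answered according to $L$ and each hypothesis $H$ is answered by $z(H)$. Its first $q$ queries involve at most $q$ words, and these do not depend on $A$. With probability at least $1-q2^{-cs}$, the target agrees with $L$ on all of them. The real and imaginary dialogues then coincide for $q$ queries. Averaging over the learner's random choices gives one target with the stated property. ∎

Taking $j=\lfloor2^{cs}\rfloor$ shows that a learner making $2^{o(s)}$ queries needs hypotheses of doubly exponential size. Some bound on size is necessary for a lower bound on queries. A learner that always proposes the majority vote of the remaining candidates, which is a regular set, succeeds after $O(s^2)$ queries.

A bound on running time needs no separate assumption about size.

**Corollary 12.** Suppose that a learner in the sense of Definition 3 succeeds with probability at least $1/2$ for every target with at most $s$ states and every teacher returning shortest counterexamples. Suppose that at every moment its running time is at most $t(s)(\ell+1)^{O(1)}$, where $\ell$ is the length of the longest counterexample received so far. Then $t(s)\ge2^{\Omega(s)}$. Some deterministic learner achieves $t(s)=2^{O(s)}$.

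**Proof:** Put $j=s$ and $q=\lfloor2^{cs}/4\rfloor$. In $q$ steps the learner asks at most $q$ queries and cannot write a hypothesis of size greater than $2^s$. Apply Theorem 11 to these steps.

With probability at least $3/4$, the learner has not succeeded within $q$ steps and every counterexample so far has length at most $n\le s^{2C}$. With probability at least $1/4$, this happens and the learner succeeds later. Hence $t(s)s^{O(1)}\ge q$.

For the upper bound, the target has a deterministic automaton with at most $2^s$ states. Angluin's algorithm [1] learns it in time polynomial in $2^s$ and $\ell$. ∎

## Conclusions

The feasibility of finite state testing depends on how size is measured. With deterministic size, testing against smaller machines and inference from queries are both polynomial. With nondeterministic size, testing needs exponentially many cases, and inference with NFA or grammar hypotheses needs exponential time. Both lower bounds come from a lack of information: small automata can imitate a larger one so well that each test case eliminates only an exponentially small fraction of them.

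We have not determined the base of the exponential. For sets of size greater than $2^s$, the worst case test has between $2^{cs}$ and about $4^s$ words, and our constant $c$ is small. It would also be interesting to know whether the lower bound $2^{\Omega(s)}$ for inference holds when the targets are regular expressions of length $s$.
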